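\documentclass[acmsmall,manuscript,screen,nonacm]{acmart}
\usepackage{enumitem}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\LRA}{\mathcal{L}_{\mathsf{RA}}}
\newcommand{\SRA}{\mathcal{S}_{\mathsf{RA}}}
\newcommand{\All}{\mathrm{All}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Arr}{\mathit{arr}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Deciding Order-Guarded Polynomial Constraints on Real Arrays of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study arrays of any dimension with real entries, encoded as sets of ordered pairs and specified by nested restricted universal quantifiers. Entries may be subject to arbitrary polynomial equations and inequalities. Quantified indexes may only be compared, with each other or with unquantified linear terms, and never with entries. For finite arrays we show that the sizes at which such a specification is satisfiable form an effectively computable Presburger set. For infinite arrays we show that satisfiability is decidable. Both results rest on a structure theorem. If a universal system of polynomial constraints on real-valued functions is solvable over every finite linear order, then one closed form solves it over all of them: each entry is a semialgebraic function of rapidly growing numbers attached to subsets of its indexes. This extends Ramsey's decision procedure for universal sentences from relations to real-valued functions of any arity. It also makes semialgebraic Erd\H{o}s--Szekeres-type statements decidable for matrices and tensors; Bukh and Matou\v{s}ek had asked about the special case of sequences of points. We obtain no complexity bound.
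\end{abstract}

\maketitle

\section{INTRODUCTION}\label{intro}

Cristi\'a and Rossi \cite{CR} treat an array as a set of index--value pairs and describe it with restricted universal quantifiers (RUQ), that is, formulas $(\forall x\in A:\phi)$. Their encoding carries over to real matrices and tensors:
\begin{equation}\label{eq:arr}
\Arr(A,m_1,\dots,m_r)\iff A\text{ is a function from }[1,m_1]\times\dots\times[1,m_r]\text{ to }\RR .
\end{equation}

As an example, take a program that checks a strong form of positivity of all $2\times2$ minors.
\begin{verbatim}
    bool dominant(M,n) {
      for (1 <= i < p <= n, 1 <= j < q <= n)
        if (M[i][j]*M[p][q] < 2*M[i][q]*M[p][j]) return false;
      return true;
    }
\end{verbatim}
If its inputs have entries between $1$ and $z$, it can be specified as follows.
\begin{align*}
&\textsc{Pre: }\Arr(M,n,n)\land(\forall((i,j),a)\in M:1\le a\le z)\\
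&\textsc{Post: }\text{return}=\mathit{true}\iff\\
&\qquad\big(\forall((i,j),a),((i,q),b),((p,j),c),((p,q),d)\in M:\ i<p\land j<q\implies ad\ge2bc\big)
\end{align*}
A tester needs to know for which $n$ there are accepted inputs, and how to build them. Here $M[i,j]=2^{ij}$ works for every $n$ if $z$ is large enough. On the other hand, multiplying the inequalities for adjacent rows and columns gives $z^2\ge2^{(n-1)^2}$. So no fixed $z$ works for all sizes, and no infinite matrix is accepted.

For one value of $n$, Tarski's procedure \cite{Tarski} settles such questions. The difficulty is to settle them for all $n$ at once. Ramsey \cite{Ramsey} proved his partition theorem in order to do this for arrays of any dimension whose entries are truth values. For real entries, Bukh and Matou\v{s}ek \cite{BM} solved the case of a single one-dimensional array, and asked for an algorithm for sequences of points, that is, for several one-dimensional arrays. Matrices add two further obstacles. Their rows do not lie in a space of fixed dimension, and entries such as $M[h,i]$, $M[i,j]$ and $M[h,j]$ overlap in their indexes. We solve the problem for any number of arrays of any dimensions.

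\paragraph{Contributions of the paper}
In all our results entries are real numbers subject to polynomial constraints, while quantified indexes occur only in order comparisons that do not involve entries.
\begin{enumerate}
\item For a universal system of such constraints over a linear order, one can compute a quantifier-free description of the real parameters for which there are solutions of every finite size. The same holds for solutions indexed by $\NN$. In both cases finitely many closed forms provide the solutions (Theorems \ref{t:correct} and \ref{t:term}).
\item From a specification of finite arrays one can compute a formula of linear integer arithmetic (LIA) that describes exactly its feasible sizes. Satisfiability is decidable when infinite arrays are allowed as well (Theorem \ref{t:formulas}).
\item It is decidable whether every large enough real matrix, or tensor, contains a large principal subarray that obeys one of finitely many given semialgebraic patterns (Corollary \ref{c:es}). For one-dimensional arrays this answers the question of Bukh and Matou\v{s}ek.
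\end{enumerate}

\paragraph{Structure of the paper}
Section \ref{language} defines the language $\LRA$ and Section \ref{expr} discusses what it can express. Section \ref{solver} describes the solver. Section \ref{proofs} proves that it is correct and that it terminates; the central argument is in Section \ref{structure}. Applications are given in Section \ref{applications}, related work in Section \ref{relwork}, and open problems in Section \ref{concl}.

\section{$\LRA$, A QUANTIFIED LANGUAGE FOR REAL ARRAYS}\label{language}

\subsection{Syntax}

There are integer variables, real variables and array variables. Each array variable has a dimension $r\ge1$. An \emph{integer term} is a linear term in the integer variables. Variables bound by a RUQ never occur in integer terms.

\begin{definition}[RUQ]
A RUQ is a formula $(\forall(\bar\imath_1,y_1)\in A_1,\dots,(\bar\imath_m,y_m)\in A_m:\phi)$. Each $\bar\imath_l$ is a tuple of \emph{quantified indexes} whose length is the dimension of $A_l$, and all bound variables are distinct. The formula $\phi$ is a Boolean combination of:
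\begin{enumerate}
\item $i<j$ and $i=j$, where $i$ and $j$ are quantified indexes;
\item $i<e$ and $i=e$, where $i$ is a quantified index and $e$ is an integer term;
\item $P>0$ and $P=0$, where $P$ is a polynomial over $\ZZ$ in $y_1,\dots,y_m$ and the real variables.
\end{enumerate}
\end{definition}

\begin{definition}[Formulas]
A formula of $\LRA$ has the form $\Delta\land\Psi$. Here $\Delta$ is a conjunction with one \emph{declaration} for each array variable, either $\Arr(A,e_1,\dots,e_r)$ with integer terms $e_l$, or $\Arr_\infty(A)$. The formula $\Psi$ is built with $\land$ and $\lor$ from RUQ, quantifier-free LIA formulas, and polynomial constraints on the real variables. The formula is \emph{finite} if $\Arr_\infty$ does not occur in it.
\end{definition}

\begin{remark}[Notation]
Repeating a quantified index, as we did in Section \ref{intro}, abbreviates a guard that equates two distinct indexes.
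\end{remark}

\subsection{Semantics}

Integer and real variables range over $\ZZ$ and $\RR$. The meaning of $\Arr$ is given by \eqref{eq:arr}, and $\Arr_\infty(A)$ says that $A$ is a function from $\ZZ^r$ to $\RR$. Functions are sets of ordered pairs, and a RUQ ranges over the members of these sets.

\section{EXPRESSING ARRAY PROPERTIES IN $\LRA$}\label{expr}

A read $A[\bar e]=y$ is expressed by the LIA condition that $\bar e$ is within bounds together with $(\forall(\bar\imath,w)\in A:\bar\imath=\bar e\implies w=y)$. If $A$ and $B$ have the same domain, then $B$ results from writing $y$ at $\bar e$ in $A$ when
\[
\big(\forall(\bar\imath,w)\in A,(\bar\imath,w')\in B:\ (\bar\imath=\bar e\land w'=y)\lor(\bar\imath\ne\bar e\land w'=w)\big).
\]
The negation of a RUQ is expressed, up to satisfiability, by reads at fresh integer variables. Other definable properties include equality, strict sortedness, injectivity, symmetry, transposition, the triangle inequality, the Monge property, and any fixed bound on the rank of a matrix.

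\begin{remark}[The restrictions are needed]
Suppose that $j=i+1$ were allowed between quantified indexes. Solvability for all sizes could then express that a set of Wang tiles covers every square, which is undecidable \cite{Berger}. Comparing indexes with entries has the same effect, because $V[i]=i$ turns $V[j]=V[i]+1$ into the successor relation. Polynomial constraints on integer entries contain Hilbert's tenth problem.
\end{remark}

\section{$\SRA$, A CONSTRAINT SOLVER FOR $\LRA$}\label{solver}

The solver reduces formulas to \emph{systems}, which contain no integer arithmetic. It solves a system by searching for a complete list of closed forms, called \emph{templates}.

\subsection{Reduction to systems}

A \emph{signature} is a finite set of symbols, each with an arity $r\ge0$. An \emph{instance} over a linear order $I$ is an expression $x_S$, where $x$ is a symbol of arity $r$ and $S$ is an $r$-element subset of $I$.

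\begin{definition}[System]
A system $\Theta$ consists of a signature, a \emph{width} $k\ge1$ that is at least as large as every arity, and a formula $\theta$ in the language of ordered fields. The free variables of $\theta$ are parameters $\bar z$ and instances over $[1,k]$. For a $k$-element set $U\subseteq I$, we get $\theta_U$ by renaming instances along the increasing bijection $[1,k]\to U$. A \emph{solution over $I$} gives values to the instances so that every $\theta_U$ holds. We put
\begin{align*}
\All(\Theta)&=\{\bar z:\Theta\text{ has a real solution over }[1,n]\text{ for every }n\},\\
\Inf(\Theta)&=\{\bar z:\Theta\text{ has a real solution over }\NN\}.
\end{align*}
\end{definition}

Given a formula $\Delta\land\Psi$, put $\Psi$ in disjunctive normal form. Split each disjunct according to the order, with ties, of the term $1$ and the integer terms in declarations and RUQ. Each resulting \emph{case} is the conjunction of an LIA formula $\pi$, which fixes this order, and an \emph{array part}, made of declarations, RUQ and real constraints.

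Let $e_0<\dots<e_q$ represent the distinct values of these terms. The \emph{gap vector} is $g=(e_l-e_{l-1}-1)_{1\le l\le q}$. The array part uses the $e_l$ only as marked points of the order $\ZZ$. Let $D\subseteq\NN^q$ be the set of all $g$ such that the array part is satisfiable when the marks are placed with gaps $g$. For $v\in(\NN\cup\{\omega\})^q$ write ${\downarrow}v=\{g\in\NN^q:g\le v\}$.

\begin{lemma}\label{l:cases}
The set $D$ is downward closed. Moreover, the following parameter-free systems can be computed.
\begin{enumerate}[label=(\alph*)]
\item For a finite formula and $v\in(\NN\cup\{\omega\})^q$, a system that has real solutions over every $[1,n]$ iff ${\downarrow}v\subseteq D$.
\item For any formula and $g\in\NN^q$, a system that has a real solution over $\NN$ iff $g\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete a point from a gap, together with all entries that have it as a coordinate. This preserves declarations and RUQ, so $D$ is downward closed.

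(a) Replace $\omega$ by $n$ in $v$, and call the result $v[n]$. The relevant indexes then consist of finitely many fixed points and finitely many copies of $[1,n]$. An entry is described by the set $S\subseteq[1,n]$ of numbers that its coordinates use, and by a pattern. The pattern assigns to each coordinate either a fixed point, or a copy and a position in $S$. Introduce a symbol of arity $|S|$ for each array and each pattern in its domain, and a symbol of arity $0$ for each real variable.

Let $k\ge1$ bound the dimensions and the number of quantified indexes in each RUQ. An instantiation of a RUQ uses at most $k$ numbers, and its index comparisons depend only on their relative order and on the patterns. Let $\theta$ be the conjunction of the real constraints and of all instantiations for $n=k$. For $n\ge k$, the system is solvable over $[1,n]$ iff $v[n]\in D$. Downward closure gives (a).

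(b) Use the same construction. All points from $e_0$ to $e_q$ are now fixed, and the two tails of $\ZZ$ are copies of $\NN$, the lower one reversed.
\end{proof}

\subsection{Templates}

\begin{definition}[Template]
A template $\tau$ for $\Theta$ consists of:
\begin{enumerate}
\item a signature of \emph{scale symbols};
\item a linear order on their instances over $\QQ$, in which the comparison of $t_S$ with $t'_{S'}$ depends only on $t$, $t'$ and the relative position of $S$ and $S'$;
\item for each symbol $x$ of $\Theta$, of arity $r$, a total function $f_x$ definable in the real field without parameters. Its arguments are a common tuple $\bar u$ and the scale instances over $[1,r]$.
\end{enumerate}
The template is \emph{progressive} if $t_S$ precedes $t'_{S'}$ whenever $\max S<\max S'$, where $\max\emptyset=-\infty$.
\end{definition}

The order in (2) is given by a finite table, and transitivity can be checked on triples of instances. Hence templates can be enumerated. The same table orders the scale instances over any linear order.

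Let $t_1,\dots,t_M$ be the scale instances over $[1,k]$ in increasing order. Substituting $f_x(\bar u,(t_T)_{T\subseteq S})$ for each $x_S$ in $\theta$ gives a formula $\theta^\tau$. The \emph{condition} of $\tau$ is
\[
\psi_\tau(\bar z):\qquad\exists\bar u\ \forall^\infty t_1\cdots\forall^\infty t_M\ \theta^\tau(\bar z,\bar u,t_1,\dots,t_M),
\]
where $\forall^\infty t$ means ``for all sufficiently large $t$''. This is a formula of ordered fields.

\begin{example}
In the example of Section \ref{intro}, regard $z$ as a symbol of arity $0$. Take every entry of $M$ to be a scale instance, order these lexicographically by $(i,j)$, and let $z$ be one more scale above all of them. The condition holds because $M[p,q]$ is the largest of the four entries in each constraint. This template is not progressive.
\end{example}

\subsection{Searching for a complete list of templates}

To know when it has enough templates, the solver uses a two-sorted first-order theory $\Sigma_\All$. There is an index sort, and a field sort $K$ with a unary predicate $R$ and constants $\bar z$. Each symbol of $\Theta$ is a function from increasing index tuples to $K$. The axioms say:
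\begin{enumerate}[label=(A\arabic*)]
\item The indexes form a dense linear order without endpoints, $K$ is real closed, and $R$ is a real closed subfield containing $\bar z$.
\item Every $\theta_U$ holds.
\item The instances are \emph{indiscernible over $R$}: increasing bijections between finite index sets preserve all field formulas in the instances, with parameters from $R$.
\item Every element of $K$ whose absolute value is bounded by an element of $R$ is within distance $1$ of an element of $R$.
\end{enumerate}

To compute $\Inf(\Theta)$ we first normalize $\Theta$. Symbols of arity $0$ become parameters, to be quantified existentially in the answer. We then write $\theta$ as $\exists\bar w\,(P=0)$ for a polynomial $P$, and turn $\bar w$ into new symbols of arity $k$. A template for the normalized system gives one for the original system, by forgetting $\bar w$ and moving the new parameters into $\bar u$. So we may assume that all arities are positive and that $\theta$ is a polynomial equation.

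The theory $\Sigma_\Inf$ has one more symbol $b$, of arity $1$, which is also covered by (A3). It has two further axioms.
\begin{enumerate}[label=(A\arabic*),start=5]
\item Each $b_j$ exceeds $R$, $b_i^2\le b_j$ for $i<j$, and $|x_S|\le b_{\max S}$ for every instance $x_S$.
\item Let $U$ and $U'$ be finite index sets of equal size that have the same elements $\le j$, where $j\in U$. Let $w(U)$ be an $R$-definable function of the instances over $U$. If $|w(U)|\le b_j$, then $|w(U)-w(U')|\le1$.
\end{enumerate}
Both (A3) and (A6) are recursive axiom schemes, since parameters from $R$ can be quantified.

\medskip\noindent\textbf{The solver $\SRA$ on a system.} In mode $\All$, enumerate proofs from $\Sigma_\All$ until one of them proves a disjunction $\psi_{\tau_1}(\bar z)\lor\dots\lor\psi_{\tau_m}(\bar z)$, where $m\ge0$. Return these templates and a quantifier-free equivalent of the disjunction. In mode $\Inf$, do the same with $\Sigma_\Inf$ and progressive templates.

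\section{$\SRA$ IS A DECISION PROCEDURE}\label{proofs}

We use Ramsey's theorem, the compactness and completeness theorems, and the basic facts about real closed fields, in particular effective quantifier elimination \cite{Tarski,vdD}.

\subsection{Soundness and completeness}

\begin{lemma}\label{l:sound}
Suppose that $\psi_\tau(\bar z)$ holds in $\RR$. Then there are reals $\bar u$ and an integer $E$ with the following property. For every $n$, giving the value $2^{E^l}$ to the $l$-th scale instance over $[1,n]$ and applying the functions $f_x$ yields a solution of $\Theta$. If $\tau$ is progressive, the same holds over $\NN$.
\end{lemma}

\begin{proof}
Fix a witness $\bar u$ and eliminate quantifiers from $\theta^\tau$. This leaves finitely many real polynomials in $t_1,\dots,t_M$. Order their monomials lexicographically, comparing the exponent of $t_M$ first. Under $\forall^\infty t_1\cdots\forall^\infty t_M$, each nonzero polynomial has the sign of its leading coefficient.

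Let $E$ exceed twice every degree. If $t_1\ge2^E$ and $t_{l+1}\ge t_l^E$ for all $l$, then the leading monomial exceeds each other monomial by a factor of at least $2^{E/2}$. So for large $E$ the signs are again those of the leading coefficients. The scale instances over any $k$-element set satisfy these inequalities. Finally, if $\tau$ is progressive, each instance over $\NN$ has finitely many predecessors, so the assignment is defined there too.
\end{proof}

\begin{theorem}[Soundness and completeness]\label{t:correct}
If $\SRA$ terminates on $\Theta$, its answer defines $\All(\Theta)$ in mode $\All$ and $\Inf(\Theta)$ in mode $\Inf$.
\end{theorem}

\begin{proof}
Lemma \ref{l:sound} gives one inclusion. For the other it suffices to find, for each $\bar z$ in the set, a model of the theory with $R=\RR$ and these parameters. Axiom (A4) is automatic when $R=\RR$.

Let $\bar z\in\All(\Theta)$. By Ramsey's theorem, large solutions contain large subsolutions that are indiscernible for any given finite set of formulas over $\RR$. Compactness gives an indiscernible solution over $\QQ$ in a real closed extension of $\RR$.

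Let $\bar z\in\Inf(\Theta)$ and fix a solution over $\NN$. Choose reals $b_n\ge n+2$ with $b_{n+1}\ge b_n^2$ and $|x_S|\le b_{\max S}$. Fix a nonprincipal ultrafilter on $\NN$. Declare a formula over $\RR$ true of rational indexes $i_1<\dots<i_m$ if, for most $n_1$, for most $n_2$, \dots, for most $n_m$, it is true of $n_1,\dots,n_m$. These declarations are complete, finitely satisfiable and unaffected by unused indexes. So they are realized in a real closed extension of $\RR$, and (A1)--(A5) hold there.

For (A6), fix the numbers that correspond to the indexes $\le j$. Color each choice of the remaining numbers by $\lfloor w\rfloor$ if $|w|\le b_j$, and by $\infty$ otherwise. There are finitely many colors, so one color is taken for most choices, in the iterated sense above. Both $U$ and $U'$ receive that color, which gives (A6).
\end{proof}

\subsection{Cuts and levels}\label{cuts}

From now on all fields are real closed. We write $F\gen X$ for the real closure of $F(X)$. Its elements are the values of $F$-definable functions at tuples from $X$.

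For $x\notin F$, the \emph{cut} of $x$ over $F$ is the partition of $F$ into the elements below $x$ and those above it. These are its two \emph{sides}; the cofinality of the upper side is taken in the reversed order. An element $x'$ \emph{realizes} the cut if it induces the same partition. In that case there is an $F$-isomorphism $F\gen x\to F\gen{x'}$ sending $x$ to $x'$.

A field $E\supseteq F$ \emph{realizes} the cut if one of its elements does, and \emph{omits} it otherwise. If $E$ omits it, then for every $c\in E$ some element of $F$ lies in the closed interval between $c$ and $x$. Hence all realizations have the same cut over $E$.

\begin{lemma}[Exchange]\label{l:exchange}
If $E\supseteq F$ omits the cut of $x$ over $F$ and $E\gen y$ realizes it, then $E\gen x$ and $E\gen y$ are isomorphic over $E$.
\end{lemma}

\begin{proof}
Let $x'\in E\gen y$ realize the cut. Since $x'\notin E$, we have $E\gen{x'}=E\gen y$. Moreover $x$ and $x'$ have the same cut over $E$.
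\end{proof}

Let $(x_s)$ be a family of elements outside $F$. Call a finite set $A$ of subscripts \emph{independent} if every tuple that realizes the cuts of the $x_s$, $s\in A$, in any extension of $F$, is algebraically independent over $F$.

\begin{lemma}[The matroid of cuts]\label{l:matroid}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $s_1,\dots,s_m$ be any enumeration of $A$. Then $A$ is independent iff, for each $l$, the field $F\gen{x_{s_1},\dots,x_{s_{l-1}}}$ omits the cut of $x_{s_l}$. In that case all tuples realizing these cuts have the same type over $F$.
\item The independent sets form a matroid. If an extension of transcendence degree $e$ realizes all the cuts in $A$, then $A$ has rank at most $e$. If $s$ is in the closure of $A$, then $F\gen{x_{s'}:s'\in A}$ realizes the cut of $x_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If one of these fields realizes the next cut, we get an algebraically dependent tuple of realizations. Suppose that none does, and let $(x'_s)$ realize the cuts. An $F$-isomorphism matching the first $l-1$ coordinates preserves cuts over $F$. Since the cut of $x_{s_l}$ is omitted, it maps the elements below $x_{s_l}$ onto those below $x'_{s_l}$, and so it extends to the $l$-th coordinate. Thus $(x'_s)$ has the type of $(x_s)$, which is algebraically independent.

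(b) The bound by $e$ on the size of independent subsets holds by definition. Let $A$ and $B$ be independent with $|B|>|A|$. By that bound, $F\gen{x_s:s\in A}$ omits the cut of some $x_s$ with $s\in B$. Then $s\notin A$, and $A\cup\{s\}$ is independent by (a). So we have a matroid. For the last claim apply (a) to a basis of $A$ followed by $s$.
\end{proof}

An element is \emph{infinite} if it exceeds every integer. Two infinite elements $s,t$ have the same \emph{level} if $s\le t^n$ and $t\le s^n$ for some $n$. Levels are linearly ordered, and $\Lambda(F)$ denotes the set of levels of elements of $F$. We call $x\notin F$ \emph{plain} over $F$ if $\Lambda(F\gen x)=\Lambda(F)$. We write $a\sim b$ if $1/n\le|a/b|\le n$ for some $n$.

\begin{lemma}\label{l:levels}
Let $F\subseteq E$.
\begin{enumerate}[label=(\alph*)]
\item The number of levels in $\Lambda(E)\setminus\Lambda(F)$ is at most the transcendence degree of $E$ over $F$.
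\item Suppose that $x$ is plain over $F$ and $E$ omits its cut. Then $x$ is plain over $E$. Moreover $E\gen t$ omits the cut whenever $t$ has a level outside $\Lambda(E)$.
\item If the two sides of the cut of $x$ over $F$ have different infinite cofinalities, then $x$ is not plain over $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t_1,\dots,t_m$ have distinct levels outside $\Lambda(F)$. Consider the quotient of two distinct monomials in the $t_l$ with nonzero coefficients from $F$. The highest level among its factors occurs only once, so its absolute value is infinite or infinitesimal. Hence every nonzero polynomial has a dominant term, and the $t_l$ are algebraically independent.

(b) In an algebraic relation two terms must be $\sim$-equivalent. So every nonzero element of $E\gen x$ has a positive power that is equivalent to an element of $E(x)$. Elements of $E(x)$ are products and quotients of constants, factors $x-c$, and factors $(x-c)^2+d^2\sim\max((x-c)^2,d^2)$.

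Suppose that $x$ is not plain over $E$. Then for some $c\in E$ the element $y=|x-c|$ is not equivalent to any element of $E$. Every other $x-c'$ is equivalent to $y$ or to $c-c'$. Thus every nonzero element of $E\gen x$ is equivalent to a rational power of $y$ times an element of $E$. It follows that $t=(y/d)^\varepsilon$ has a level outside $\Lambda(E)$, for some positive $d\in E$ and some $\varepsilon=\pm1$.

Take $c_1\in F$ between $c$ and $x$. We have $|c-c_1|\le y$ and $c-c_1\in E$, so $|c-c_1|/y$ is infinitesimal or zero. Hence $y_1=|x-c_1|\sim y$. The field $E$ also omits the cut of $y_1$ over $F$, so we can take $d_1\in F$ between $d$ and $y_1$. Then $s=(d_1/d)^\varepsilon\in E$ lies between $1$ and $(y_1/d)^\varepsilon\sim t$, so $s$ is finite or has a lower level than $t$. Therefore $(y_1/d_1)^\varepsilon\sim t/s$ is an element of $F\gen x$ with the level of $t$. This contradicts plainness over $F$.

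For the second claim, if $E\gen t$ realized the cut, it would be isomorphic to $E\gen x$ over $E$ by Lemma \ref{l:exchange}. But only the first of these fields has a level outside $\Lambda(E)$.

(c) First let $w$ define a cut with different infinite cofinalities in a divisible ordered abelian group $\Gamma$. We claim that for some $c\in\Gamma$ no interval $[\,|w-c|/n,\ n|w-c|\,]$ meets $\Gamma$. Otherwise, for each $c$, taking a rational multiple gives $\gamma\in\Gamma$ with $|w-c|<\gamma\le2|w-c|$. One of $c\pm\gamma$ then lies on the other side of $w$, at distance at most $|w-c|$. So the distances from $w$ to the two sides are mutually coinitial, and the cofinalities agree, a contradiction.

Applying the claim to $(F,+)$ gives $y=|x-c|$ that is not equivalent to any element of $F$. The cut of $y$ in the group $(F_{>0},\cdot)$ has the same two cofinalities. Applying the claim again gives $d>0$ such that, for $t=\max(y/d,d/y)$, no interval $[t^{1/n},t^n]$ meets $F$. Since $y\not\sim d$, the element $t$ is infinite, and its level is not in $\Lambda(F)$.
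\end{proof}

\subsection{The structure theorem}\label{structure}

Fix a real closed field $R$. A \emph{family} assigns values in an extension of $R$ to the instances of a signature over $\QQ$, indiscernibly over $R$ in the sense of (A3). Its symbols are divided into \emph{scales} and \emph{unknowns}. The instances of the scales must be infinite, with pairwise distinct levels outside $\Lambda(R)$. Nothing is required of the unknowns.

We shall remove the unknowns of largest arity, at the price of new scales and new unknowns of smaller arity. To obtain the latter, we replace every index by a long cluster of indexes. An entry with two indexes in one cluster then has smaller arity as a function of the clusters. We show that the remaining entries either produce new scales, or are so independent of each other that they can all be replaced by approximations at once.

\paragraph{Clusters}
Let $\cX$ be a family whose unknowns have arity at most $r$, and let $x^1,\dots,x^d$ be those of arity exactly $r$. Let $C$ be a reversed copy of $\omega_1$ followed by a copy of $\omega$, and fix an element $0\in C$. It is essential that the two ends of $C$ have different cofinalities. Order
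\[
J=(\QQ\cup\{-\infty,+\infty\})\times C
\]
lexicographically. The sets $\{q\}\times C$ are the \emph{clusters}, and those with $q\in\QQ$ are \emph{inner}. For $S\subseteq\QQ$ put $J_S=(S\cup\{\pm\infty\})\times C$.

By compactness we can give values to the instances over $J$ so that finite index sets have the same types over $R$ as in $\cX$. The group $G$ of order automorphisms of $\QQ$ permutes the inner clusters. It therefore acts by $R$-automorphisms on the field generated by these values.

An instance over $J$ is \emph{basic} if its symbol is a scale, or if its index set meets fewer than $r$ inner clusters. Below, $S$ and $T$ range over $r$-element subsets of $\QQ$. We write $x^a_S$ for the instance at $S\times\{0\}$, and $\bar x_S=(x^1_S,\dots,x^d_S)$. For $0\le a\le d$ define
\begin{align*}
H&=R\gen{\text{basic instances}},&H_S&=R\gen{\text{basic instances over }J_S},\\
F^a&=H\gen{x^1_T,\dots,x^a_T:\text{all }T},&F^a_S&=H_S\gen{x^1_S,\dots,x^a_S},\\
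N^a_S&=H\gen{x^1_S,\dots,x^a_S,\ \bar x_T:T\ne S}.
\end{align*}
The fields $H$ and $F^a$ are $G$-invariant. The stabilizer of $S$ fixes $F^d_S$ pointwise, so each element of $F^d_S$ has a well-defined \emph{conjugate} in every $F^d_T$.

Each $a\in[1,d]$ is of one of three kinds, which does not depend on $S$.
\begin{itemize}
\item It is \emph{algebraic} if $x^a_S\in F^{a-1}_S$.
\item It is \emph{plain} if $x^a_S$ is plain over $F^{a-1}_S$. We write $p^a_S$ for its cut over that field.
\item Otherwise it is a \emph{scale step}. We then choose mutually conjugate elements $t^a_S\in F^a_S$ whose levels are outside $\Lambda(F^{a-1}_S)$. Note that $F^a_S=F^{a-1}_S\gen{t^a_S}$.
\end{itemize}

Let $S=\{i_1<\dots<i_r\}$, $i_0=-\infty$ and $i_{r+1}=+\infty$. A set $T=\{j_1<\dots<j_r\}\ne S$ is a \emph{left neighbor} of $S$ if $i_{l-1}<j_l\le i_l$ for all $l$. It is a \emph{right neighbor} if $i_l\le j_l<i_{l+1}$ for all $l$. Put
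\[
H^-_S=H\gen{\bar x_T:T\text{ a left neighbor of }S},\qquad H^+_S=H\gen{\bar x_T:T\text{ a right neighbor of }S}.
\]

\begin{lemma}[Folding]\label{l:fold}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $a$ is a scale step, then the level of $t^a_S$ is not in $\Lambda(H^-_S)$.
\item If $a$ is plain, then at least one of $H^-_S\gen{x^1_S,\dots,x^{a-1}_S}$ and $H^+_S\gen{x^1_S,\dots,x^{a-1}_S}$ omits $p^a_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c\in H^-_S\gen{x^1_S,\dots,x^{a-1}_S}$. It is an $R$-definable function of finitely many of the generating instances. For $\alpha<\omega$, move each of their indexes that lies outside $J_S$ into the nearest cluster of $J_S$ on its left, beyond position $\alpha$. Keep the indexes in $J_S$ fixed and preserve the order. Let $c_\alpha$ be the value of the same function at the moved instances.

We claim that $c_\alpha\in F^{a-1}_S$. The move only merges clusters, so basic instances stay basic. If $T$ is a left neighbor and $l$ is greatest with $j_l\ne i_l$, then the moved set misses the cluster of $i_l$. So the instances $\bar x_T$ become basic too. The instances $x^b_S$ do not move, and the claim follows.

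Any $w\in F^d_S$ depends on finitely many indexes of $J_S$. For large $\alpha$ the moved indexes compare with these as they did before. So by indiscernibility, for every formula $\chi$ over $R$,
\begin{equation}\label{eq:fold}
\chi(c,w)\iff\chi(c_\alpha,w)\qquad\text{for all sufficiently large }\alpha .
\end{equation}
For $c\in H^+_S\gen{x^1_S,\dots,x^{a-1}_S}$, move the indexes to the right instead. The mirror argument gives a sequence $(c_\alpha)_{\alpha<\omega_1}$ in $F^{a-1}_S$ that satisfies \eqref{eq:fold}.

(a) If $c\in H^-_S$ had the level of $t^a_S$, then so would some $c_\alpha$, by \eqref{eq:fold}. This contradicts the choice of $t^a_S$.

(b) Suppose that $c$ realizes $p^a_S$ and yields a sequence of length $\kappa\in\{\omega,\omega_1\}$. One side of the cut contains $c_\alpha$ for cofinally many $\alpha$. By \eqref{eq:fold}, these $c_\alpha$ eventually pass each element of that side. As $\kappa$ is regular, that side has cofinality $\kappa$. So if both fields realized the cut, its sides would have cofinalities $\omega$ and $\omega_1$. This contradicts Lemma \ref{l:levels}(c).
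\end{proof}

The next lemma passes from neighbors to arbitrary sets $T$.

\begin{lemma}[Independence]\label{l:indep}
For all $a$ and $S$:
\begin{enumerate}[label=(\roman*)]
\item if $a$ is a scale step, then the level of $t^a_S$ is not in $\Lambda(N^{a-1}_S)$;
\item if $a$ is plain, then $N^{a-1}_S$ omits $p^a_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $a$. Both parts rely on the following count.

\emph{Grids.} Let $r\ge1$ and $T_1,\dots,T_m\ne S$. Choose disjoint open intervals $I_1,\dots,I_r$ of $\QQ$ such that $I_l$ meets $S\cup T_1\cup\dots\cup T_m$ exactly in $i_l$. We regard the \emph{cells} of $I_1\times\dots\times I_r$ as $r$-element sets. Choose $n>dm$ points in each $I_l$. Each of the $n^r$ cells of the resulting grid is $\sigma S$ for some $\sigma\in G$ that is the identity outside the intervals. Each $T_j$ misses an element of $S$, so $\sigma T_j$ takes at most $n^{r-1}$ values. Hence
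\begin{equation}\label{eq:grid}
\begin{gathered}
\text{the images of $F^{a-1}\gen{\bar x_{T_1},\dots,\bar x_{T_m}}$ under these $\sigma$ all lie in one extension}\\
\text{of $F^{a-1}$ of transcendence degree at most $dmn^{r-1}<n^r$.}
\end{gathered}
\end{equation}
If $r=0$, then $N^{a-1}_S=F^{a-1}$, and the steps below that use grids are not needed.

\smallskip
\emph{Proof of (i).} Let $\lambda_S$ be the level of $t^a_S$. We first show that $\lambda_S\notin\Lambda(F^d_T)$ for $T\ne S$. Otherwise take $i\in S\setminus T$, and $\sigma\in G$ that moves $i$ slightly to the left and fixes the rest of $S\cup T$. Since $\sigma$ fixes $F^d_T$ pointwise, $\lambda_{\sigma S}=\lambda_S$. But $\sigma S$ is a left neighbor of $S$, so $t^a_{\sigma S}\in H^-_S$. This contradicts Lemma \ref{l:fold}(a). In particular the $\lambda_S$ are pairwise distinct.

Next we determine the levels of $F^{a-1}$. For finitely many $T$, adjoin the $x^b_T$ with $b<a$ to $H$ one at a time, in increasing order of $b$. The field $E$ reached just before $x^b_T$ satisfies $F^{b-1}_T\subseteq E\subseteq N^{b-1}_T$. An algebraic step adds nothing. A plain step adds no level, by (ii) for $b$ and Lemma \ref{l:levels}(b). A scale step adds only the level of $t^b_T$, by (i) for $b$ and Lemma \ref{l:levels}(a).

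So every level of $F^{a-1}$ is a level of $H$ or of some $t^b_T$ with $b<a$. None of these is $\lambda_S$. For $H$ this is Lemma \ref{l:fold}(a), for $T\ne S$ it was shown above, and for $T=S$ it is the choice of $t^a_S$.

Finally, suppose that $\lambda_S\in\Lambda(N^{a-1}_S)$. Then $\lambda_S$ is a level of $F^{a-1}\gen{\bar x_{T_1},\dots,\bar x_{T_m}}$ for some $T_j\ne S$. The extension in \eqref{eq:grid} then has $n^r$ distinct levels outside $\Lambda(F^{a-1})$. This contradicts Lemma \ref{l:levels}(a).

\smallskip
\emph{Proof of (ii).} Write $p_S$ for $p^a_S$.

\emph{Step 1: let $\cA$ be a finite collection of sets $T\ne S$. If $F^{a-1}\gen{\bar x_T:T\in\cA}$ realizes $p_S$, then so does $H\gen{x^1_S,\dots,x^{a-1}_S,\ \bar x_T:T\in\cA}$.}

Suppose not. For finitely many $T\notin\cA\cup\{S\}$, adjoin to the smaller field the missing elements $x^b_T$ with $b<a$, one at a time and in increasing order of $b$. At some point a field $E$ omits $p_S$ while $E\gen{x^b_T}$ realizes it. We have
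\[
F^{b-1}_T\subseteq E\qquad\text{and}\qquad E\gen{x^a_S}\subseteq N^{b-1}_T .
\]
Clearly $b$ is not algebraic. If $b$ is a scale step, then $E\gen{x^b_T}=E\gen{t^b_T}$, and the level of $t^b_T$ is outside $\Lambda(E)$ by (i). This contradicts Lemma \ref{l:levels}(b). If $b$ is plain, then $E\gen{x^a_S}$ realizes $p^b_T$ by Lemma \ref{l:exchange}. This contradicts (ii) for $b$.

\emph{Step 2: $F^{a-1}$ omits $p_S$.} This follows from Step 1 with $\cA=\emptyset$ and Lemma \ref{l:fold}(b).

Consequently an extension of $F^{a-1}$ realizes $p_T$ iff it realizes the cut of $x^a_T$ over $F^{a-1}$. Lemma \ref{l:matroid}, applied over $F^{a-1}$ to the elements $x^a_T$, gives a $G$-invariant matroid on the sets $T$.

Now suppose that $N^{a-1}_S$ realizes $p_S$. By \eqref{eq:grid} and Lemma \ref{l:matroid}(b), some grid is dependent, so one of its cells is in the closure of the others. Applying an element of $G$ that preserves the intervals, we may assume that this cell is $S$. Thus there are finite sets $X_l\subseteq I_l$ with $i_l\in X_l$ such that
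\begin{equation}\label{eq:closure}
S\text{ is in the closure of }(X_1\times\dots\times X_r)\setminus\{S\}.
\end{equation}

\emph{Step 3: in \eqref{eq:closure} we can arrange that $i_l=\max X_l$ for all $l$.} We treat one coordinate $l$ at a time and leave the other sets unchanged. For $Y\subseteq I_l$, let $A_Y$ be the product in which $X_l$ is replaced by $Y$. Write $\rk(A\mid B)=\rk(A\cup B)-\rk(B)$.

By $G$-invariance, $\rk(A_Y)=\rho(|Y|)$ depends only on $|Y|$. By submodularity, the nonnegative integers $\rho(n+1)-\rho(n)$ are nonincreasing, so they are eventually constant. Take a large finite set $Y\subseteq I_l$ to the left of $i_l$. Put $Z=(Y\cup X_l)\setminus\{i_l\}$ and $B=A_{\{i_l\}}\setminus\{S\}$. Then $\rk(A_{\{i_l\}}\mid A_Y)=\rk(A_{\{i_l\}}\mid A_Z)$, that is,
\[
\rk(B\mid A_Y)+\rk(\{S\}\mid B\cup A_Y)=\rk(B\mid A_Z)+\rk(\{S\}\mid B\cup A_Z).
\]
The last term is $0$ by \eqref{eq:closure}, and $\rk(B\mid A_Z)\le\rk(B\mid A_Y)$ because $Y\subseteq Z$. Hence $\rk(\{S\}\mid B\cup A_Y)=0$, and we may replace $X_l$ by $Y\cup\{i_l\}$.

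\emph{Step 4.} By Step 3, $S$ is in the closure of finitely many of its left neighbors. By Lemma \ref{l:matroid}(b) and Step 1, $H^-_S\gen{x^1_S,\dots,x^{a-1}_S}$ realizes $p_S$. Step 3 works equally well with $Y$ to the right of $i_l$, so $H^+_S\gen{x^1_S,\dots,x^{a-1}_S}$ realizes $p_S$ too. This contradicts Lemma \ref{l:fold}(b).
\end{proof}

Call a family $\cY$ \emph{derived} from $\cX$ if its instances are $G$-equivariant, and each instance with index set $V\subseteq\QQ$ is an $R$-definable function of instances of $\cX$ over $J_V$. A symbol of $\cX$ is \emph{retained} if its instance at $V$ in $\cY$ is its instance at $V\times\{0\}$.

\begin{lemma}[Lowering the arity]\label{l:lower}
Suppose that $\cX$ is a solution of $\theta$, which may have parameters in $R$. Then there is a derived family $\cY$ whose unknowns all have arity less than $r$, and which retains every symbol other than $x^1,\dots,x^d$, scales as scales. There are also $R$-definable functions $f_1,\dots,f_d$ such that $\cY$ is a solution of $\theta$ when $x^a_S$ is read as $f_a$ of the instances of $\cY$ over $S$.
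\end{lemma}

\begin{proof}
The \emph{local generators} at $S$ are the basic instances over $J_S$, the $x^a_S$ with $a$ plain, and the $t^a_S$ with $a$ a scale step. The field $F^a_S$ is generated by the basic ones and those with superscript at most $a$. So there are $R$-definable functions $f_1,\dots,f_d$ of finitely many local generators whose values at each $S$ are $x^1_S,\dots,x^d_S$. Here arguments at different sets $S$ are conjugate. With this reading, $\theta_U$ holds for $U=[1,k]$. We remove the plain generators from these functions while keeping $\theta_U$ true.

Let $a$ be the largest plain step whose generator is used. Then $\theta_U$ is a statement about the $x^a_T$ with $T\subseteq U$, with parameters in
\[
E=F^{a-1}\gen{t^b_T:b>a\text{ a scale step, all }T}.
\]
For each $T$ we have
\[
E\gen{x^a_{T'}:T'\ne T}\ \subseteq\ N^{a-1}_T\gen{t^b_T:b>a\text{ a scale step}}.
\]
The field on the right omits $p^a_T$. Indeed, $N^{a-1}_T$ omits it by Lemma \ref{l:indep}(ii). Each $t^b_T$, adjoined in increasing order of $b$, has a new level by Lemma \ref{l:indep}(i), so Lemma \ref{l:levels}(b) applies.

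By Lemma \ref{l:matroid}(a), all tuples realizing the cuts $p^a_T$, $T\subseteq U$, have the same type over $E$. By compactness, $\theta_U$ follows from finitely many strict inequalities, each between some $x^a_T$ and an element of $F^{a-1}_T$. Conjugate all of them to one set $S$. They define a nonempty open interval with endpoints in $F^{a-1}_S\cup\{\pm\infty\}$. Choose $c_S\in F^{a-1}_S$ in this interval. Its conjugates $c_T$ satisfy all the inequalities, so we may substitute $c_T$ for $x^a_T$ throughout. As $c_T$ uses only basic instances and generators with superscript less than $a$, this process ends.

The functions now use only the $t^a_S$ and finitely many basic instances. By $G$-invariance, $\theta_U$ holds for every $U$. Give $\cY$ a scale for each $t^a$. Give it also a symbol for each $G$-orbit of basic instances that is used or must be retained; its arity is the number of inner clusters met. Such a symbol is a scale if the original symbol was one. Otherwise it is an unknown, and its arity is less than $r$.

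Distinct new instances that come from old scales are distinct old instances, so their levels are distinct and outside $\Lambda(R)$. By Lemma \ref{l:indep}(i), the $t^a_S$ have pairwise distinct levels outside $\Lambda(H)$. Finally, $\cY$ is indiscernible because $G$ acts by $R$-automorphisms.
\end{proof}

\begin{theorem}[Structure]\label{t:structure}
Suppose that a family is a solution of $\theta$. Then finitely many derivations, each retaining all scales, lead to a family $\cY$ that consists of scales only and has the following property. There are $R$-definable functions $f_x$ such that $\cY$ is a solution of $\theta$ when each unknown instance $x_S$ is read as $f_x$ of the instances of $\cY$ over $S$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{l:lower} for $r,r-1,\dots,0$, each time to the formula produced by the previous substitution, and compose the functions.
\end{proof}

\subsection{Termination}

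\begin{lemma}\label{l:models}
Every model of $\Sigma_\All$ satisfies $\psi_\tau(\bar z)$ for some template $\tau$. Every model of $\Sigma_\Inf$ satisfies $\psi_\tau(\bar z)$ for some progressive template $\tau$.
\end{lemma}

\begin{proof}
Restrict a model of $\Sigma_\All$ to a copy of $\QQ$, regard all symbols as unknowns, and apply Theorem \ref{t:structure}. Each instance of $\cY$ has the same type over $R$ as some element of $K$, and its level is outside $\Lambda(R)$. By (A4) it therefore exceeds $R$.

The order of the instances of $\cY$ and the functions $f_x$ form a template $\tau$, where $\bar u$ stands for the parameters from $R$. Let $t_1<\dots<t_M$ be the instances over $[1,k]$. By Lemma \ref{l:levels}(a), each $t_l$ exceeds $R\gen{t_1,\dots,t_{l-1}}$. A formula over that field which is true of $t_l$ is thus true of all sufficiently large elements. Applying this to $\theta^\tau$ for $l=M,\dots,1$ gives $\psi_\tau(\bar z)$.

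Now take a model of $\Sigma_\Inf$. By (A5) and density, $b$ qualifies as a scale. Apply Theorem \ref{t:structure} with this scale to $\theta$ together with the bounds $|x_S|\le b_{\max S}$. As before, all instances of $\cY$ exceed $R$.

Derivation preserves (A6). Indeed, a function of the new instances over $U$ is a fixed function of the old instances over $(U\cup\{\pm\infty\})\times C_0$, for a finite $C_0\subseteq C$ containing $0$. If $U$ and $U'$ agree up to $j$, then the corresponding sets agree up to $(j,0)$. So (A6) holds in $\cY$, and therefore
\begin{equation}\label{eq:above}
t_T>b_j\qquad\text{for every instance $t_T$ of $\cY$ and every }j<\max T .
\end{equation}
Otherwise, moving $\max T$ to the right would give two distinct instances at distance at most $1$, and hence of the same level.

Call an instance \emph{low} if it is at most some $b_j$, and \emph{high} otherwise. This depends only on its symbol. By indiscernibility, a low $t_T$ satisfies $t_T\le b_j$ for all $j>\max T$. Together with \eqref{eq:above}, this shows that the order of the low instances is progressive. It remains to remove the high ones.

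Let $L$ be generated over $R$ by the low instances, and $L_S$ by the low instances over $S$. Call an element \emph{negligible} if its absolute value is less than every positive element of $L$. High instances exceed $L$, by Lemma \ref{l:levels}(a).

Let $w$ be the value given to $x_S$, so that $|w|\le b_{\max S}$. We claim that $w$ differs by a negligible amount from some $w^\circ\in L_S$. Let $h_1<\dots<h_m$ be the high instances over $S$. If $m>0$, write $w=g(h_m)$ with $g$ definable over $F=L_S\gen{h_1,\dots,h_{m-1}}$. Since $h_m$ exceeds $F$, the function $|g|$ is eventually bounded by $b_{\max S}$. So $g$ has a limit $w'\in F$ at $+\infty$, and $|w'|\le b_{\max S}$. If $w\ne w'$, then $1/|w-w'|$ exceeds $F$, so it has the level of $h_m$ by Lemma \ref{l:levels}(a). Thus $w-w'$ is negligible. Repeating this with $w'$ and $h_{m-1}$, and so on, proves the claim.

The element $w^\circ$ is unique in $L$, so it depends equivariantly on $S$. Hence one $R$-definable function of the low instances over $S$ gives it for all $S$. Recall that $\theta$ is an equation $P=0$. All values $w$ are bounded by elements of $L$, so replacing them by the $w^\circ$ changes $P$ by a negligible amount. The new value of $P$ lies in $L$, so it is $0$. The low scales thus form a progressive template, and its condition follows as in the first part.
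\end{proof}

\begin{theorem}[Termination]\label{t:term}
$\SRA$ terminates on every system, in both modes. Hence $\All(\Theta)$ and $\Inf(\Theta)$ are semialgebraic, and quantifier-free definitions of them can be computed from $\Theta$.
\end{theorem}

\begin{proof}
By Lemma \ref{l:models}, the theory becomes inconsistent when $\lnot\psi_\tau(\bar z)$ is added for all templates allowed in that mode. By compactness and completeness, it proves a finite disjunction of the $\psi_\tau(\bar z)$. The search finds such a proof. The rest is Theorem \ref{t:correct}.
\end{proof}

\begin{remark}
Without parameters, mode $\All$ needs no proof search. It suffices to look in parallel for an $n$ with no solution and for a template whose condition is true.
\end{remark}

\begin{theorem}[Formulas]\label{t:formulas}
\leavevmode
\begin{enumerate}
\item From a finite $\LRA$ formula $\Phi$ one can compute a quantifier-free LIA formula that holds of exactly those values of the integer variables at which $\Phi$ is satisfiable.
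\item Satisfiability of arbitrary $\LRA$ formulas is decidable.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat one case, with LIA part $\pi$ and set $D$ as in Lemma \ref{l:cases}.

(1) By Lemma \ref{l:cases}(a) and Theorem \ref{t:term}, we can decide whether ${\downarrow}v\subseteq D$. In particular we can decide membership in $D$. By Dickson's lemma, the downward closed set $D$ is a finite union of sets ${\downarrow}v$. Enumerate such unions. A union equals $D$ iff each of its parts is contained in $D$ and none of the finitely many minimal vectors outside it belongs to $D$. This test is effective, so we eventually find $D$. Return $\pi$ together with the linear inequalities saying that the gap vector lies in that union.

(2) The gap vectors allowed by $\pi$ form a Presburger set, so its finitely many componentwise minimal elements can be computed. As $D$ is downward closed, the case is satisfiable iff one of them is in $D$. This is decidable by Lemma \ref{l:cases}(b) and Theorem \ref{t:term}.
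\end{proof}

\section{APPLICATIONS}\label{applications}

\subsection{Using $\SRA$ to prove properties of arrays}

By Section \ref{expr} and Theorem \ref{t:formulas}(2), one can decide verification conditions that are Boolean combinations of RUQ, reads, writes and scalar constraints over declared arrays. Theorem \ref{t:formulas}(1) also covers feasibility obligations, in which arrays are quantified existentially under arbitrary quantifiers on sizes. An example is ``for every $m$ there are $n\ge2m$ and an $m\times n$ matrix meeting this specification''. Such a statement becomes a sentence of Presburger arithmetic.

The solver also decides a class of Ramsey-type theorems. It includes, for instance, the fact that every large real matrix has a large submatrix whose rows and columns are monotone \cite{FG}.

\begin{corollary}\label{c:es}
Given a signature and parameter-free formulas $\theta_1,\dots,\theta_m$ of width $k$, the following statement is decidable: for every $n$ there is $N$ such that every assignment of reals to the instances over $[1,N]$ restricts, on some $n$-element subset, to a solution of some $\theta_j$.
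\end{corollary}

\begin{proof}
Let $\theta=\lnot\theta_1\land\dots\land\lnot\theta_m$. If $\theta$ has solutions of every size, they refute the statement for $n=k$. Otherwise $\theta$ has no solution of some size $n_0$. Color each $k$-element set by the least $j$ such that $\theta_j$ holds on it, or by $0$ if there is none. For large $N$, Ramsey's theorem gives a monochromatic set of size $\max(n,n_0)$, and its color is not $0$. So the statement holds iff $\theta$ fails to have solutions of every size, which is decidable by Theorem \ref{t:term}.
\end{proof}

With $d$ symbols of arity $1$, this answers Question 2 of Bukh and Matou\v{s}ek \cite{BM} for all $d$.

\subsection{Using $\SRA$ to generate test cases}

For a finite formula, the proof of Theorem \ref{t:formulas}(1) gives one template for each of finitely many sets ${\downarrow}v$. In Lemma \ref{l:sound}, one can then compute a real algebraic witness $\bar u$ and a suitable $E$. A test case of any feasible size is obtained by evaluating a template and deleting surplus indexes. No further constraint solving is needed, although the resulting numbers can be very large.

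\section{DISCUSSION AND RELATED WORK}\label{relwork}

Cristi\'a and Rossi \cite{CR} ask how far set-based reasoning about arrays can go beyond the array property fragment of Bradley, Manna and Sipma \cite{BMS}. We keep their encoding, their explicit lengths, and their strict comparisons under nested RUQ. The two languages are incomparable: theirs has general sets and integer entries that may be compared with indexes, while ours has any dimension and nonlinear real arithmetic. We use none of their results. The proof of Theorem \ref{t:formulas}(2) follows their idea of testing small solutions of the size constraints, but it needs all componentwise minimal vectors, not only those of least sum.

The fragment of \cite{BMS} admits multidimensional arrays, but no strict comparison between quantified indexes. The logic of Habermehl et al.\ \cite{HIV} can relate consecutive entries of one-dimensional integer arrays. As noted in Section \ref{expr}, that feature would make our problem undecidable.

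The closest earlier work is that of Bukh and Matou\v{s}ek \cite{BM}. In our terms, they decide $\All$ for one symbol of arity $1$. For several such symbols they treat conjunctions of equations and a multipartite variant. Building on Rosenthal's thesis, they use sequences $c+d\,t_i^{\pm1}$ with rapidly growing $t_i$. Templates generalize these sequences, and Lemma \ref{l:sound} is essentially their Observation 2.2. P\'or \cite{Por} extended Rosenthal's lemma to sequences of vectors. Adibelli and Tomon \cite{AT} bound the Ramsey numbers of low-degree semialgebraic relations. Bergstr\"a\ss er et al.\ \cite{BGLZ} eliminate Ramsey quantifiers from linear arithmetic; over the reals this corresponds to $\Inf$ for arity $1$, width $2$ and linear constraints. All these works concern sequences of points. We know of no earlier decision procedure for polynomial inequalities with symbols of arity $2$ or more.

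When entries are compared only by order, there are finitely many indiscernible patterns, and decidability follows from the method of canonical functions \cite{BPT}. With arithmetic there are infinitely many, and Theorem \ref{t:structure} takes the place of that finiteness.

The tools of Section \ref{cuts} are largely known; we included proofs for completeness. Omitted cuts are studied by Marker \cite{Marker}, and Lemma \ref{l:matroid} is close to Tressl's realization rank \cite{Tressl}. Lemma \ref{l:levels} is elementary valuation theory, and its part (c) reflects the analysis of cuts with different cofinalities in \cite{KKS}. Stretching an indiscernible family to another index order goes back to Ehrenfeucht and Mostowski \cite{EM}. The computation of $D$ follows Valk and Jantzen \cite{VJ}. The main new step is the cluster argument of Section \ref{structure}.

\section{FINAL REMARKS}\label{concl}

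When quantified indexes are used only through their order, universal polynomial specifications of real arrays can be analyzed for all sizes at once, in any dimension. If such a system has solutions of every size, a single closed form provides them.

Our termination proof uses compactness and gives no bound on the size of templates or on the running time. The solver has not been implemented. Finding such bounds is the main open problem, and a necessary step before templates can be used in a tool such as $\{log\}$.

\begin{thebibliography}{99}
\bibitem{AT} A. Adibelli and I. Tomon. Ramsey theory of low-degree semialgebraic relations. arXiv:2602.18316, 2026.
\bibitem{Berger} R. Berger. The undecidability of the domino problem. \emph{Mem. Amer. Math. Soc.} 66, 1966.
\bibitem{BGLZ} P. Bergstr\"a\ss er, M. Ganardi, A. W. Lin, and G. Zetzsche. Ramsey quantifiers in linear arithmetics. \emph{POPL}, 2024. arXiv:2311.04031.
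\bibitem{BPT} M. Bodirsky, M. Pinsker, and T. Tsankov. Decidability of definability. \emph{J. Symb. Log.} 78, 2013.
\bibitem{BMS} A. R. Bradley, Z. Manna, and H. B. Sipma. What's decidable about arrays? \emph{VMCAI}, 2006.
\bibitem{BM} B. Bukh and J. Matou\v{s}ek. Erd\H{o}s--Szekeres-type statements: Ramsey function and decidability in dimension 1. \emph{Duke Math. J.} 163, 2014. arXiv:1207.0705.
\bibitem{CR} M. Cristi\'a and G. Rossi. Encoding and reasoning about arrays in constraint logic programming with sets. arXiv preprint, 2025.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{EM} A. Ehrenfeucht and A. Mostowski. Models of axiomatic theories admitting automorphisms. \emph{Fund. Math.} 43, 1956.
\bibitem{FG} P. C. Fishburn and R. L. Graham. Lexicographic Ramsey numbers. \emph{J. Combin. Theory Ser. A} 62, 1993.
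\bibitem{HIV} P. Habermehl, R. Iosif, and T. Vojnar. What else is decidable about integer arrays? \emph{FoSSaCS}, 2008.
\bibitem{KKS} F.-V. Kuhlmann, K. Kuhlmann, and S. Shelah. Symmetrically complete ordered sets, abelian groups, and fields. \emph{Israel J. Math.} 208, 2015.
\bibitem{Marker} D. Marker. Omitting types in o-minimal theories. \emph{J. Symb. Log.} 51, 1986.
\bibitem{Por} A. P\'or. Universality of vector sequences and universality of Tverberg partitions. arXiv:1805.07197, 2018.
\bibitem{Ramsey} F. P. Ramsey. On a problem of formal logic. \emph{Proc. London Math. Soc.} (2) 30, 1930.
\bibitem{Tarski} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{Tressl} M. Tressl. Pseudo completions and completions in stages of o-minimal structures. \emph{Arch. Math. Logic} 45, 2006.
\bibitem{VJ} R. Valk and M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. \emph{Acta Inform.} 21, 1985.
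\end{thebibliography}

\end{document}
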